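# When Is Overfitting Benign for Nonlinear PDEs? The Effective Loss of Physics-Informed Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Sobolev norm interpolation of noisy data is inconsistent in fixed dimension. Wong, Wu, Liu and Lu found that it can become consistent when the data are observed through a linear differential operator. We determine what happens for nonlinear equations. For quasilinear elliptic equations on the torus that satisfy a standard a priori estimate, we prove that the interpolator converges to the minimizers of a deterministic *effective loss*. This loss is a weighted least-squares PDE residual plus the noise variance times a functional of the leading coefficients. It yields a necessary and sufficient condition for benign overfitting. Semilinear equations satisfy the condition. Nonlinear diffusion and capillarity violate it at every positive noise level, even for Gaussian noise. In a model identification problem, an unknown potential is recovered consistently, while an unknown diffusivity is overestimated by an amount that we compute. Weighting the norm by a function of the principal symbol restores benign overfitting for every equation in the class.

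## 1 Introduction

Many inverse problems ask for a physical field from noisy measurements of the source that drives it. Kernel and Gaussian process solvers [2] return the function of smallest norm that satisfies the governing equation at the measurement points. When the measurements are noisy, this function fits the noise exactly.

Formally, we observe $y_i=\mathcal Af^*(x_i)+\varepsilon_i$ for $i\le n$, where

$$\mathcal Af=a(x,Jf)\cdot D^mf+b(x,Jf)$$

is elliptic of order $m$, and $Jf$ collects the derivatives of $f$ of order less than $m$. For linear $\mathcal A$ that commutes with the kernel operator, Wong et al. [1] gave conditions under which overfitting is benign. Their explanation is that solving the PDE damps the high frequencies that carry the fitted noise, and they suggest that general physical laws behave similarly. This raises two questions.

> *To what does a physics-informed interpolator converge, and for which equations is the limit the true solution?*
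>
> *When the limit is wrong, can another inductive bias correct it?*

We answer both for the following estimator.

> **Minimum Norm Interpolation.**
> $$\hat f_n\in\operatorname*{argmin}_f\ \mathcal R(f)\quad\text{s.t.}\quad \mathcal Af(x_i)=y_i\quad(i\le n),\tag{1}$$
> $$\mathcal R(f)=\int w(x,Jf)\,|D^kf|^2+\sum_{j<k}c_j\|D^jf\|_2^2 .$$

With $w=1$, this is the method of [2] with a Sobolev kernel, such as a periodic Matérn kernel. We show that (1) asymptotically minimizes

$$\mathcal L(f)=\int\rho^{2(k-m)/d}\,w(x,Jf)\Big[\sigma^2\,\alpha\big(a(x,Jf)\big)+\beta\big(a(x,Jf)\big)\,(\mathcal Af-\mathcal Af^*)^2\Big]dx. \tag{2}$$

Here $\rho$ is the design density, $\sigma^2$ is the noise variance, and $\alpha,\beta$ are positive functions defined in Section 3.

The second term of (2) is a population least-squares loss, and it explains why interpolation can be consistent. The first term is the price of fitting the noise. The derivatives $D^mf$ must oscillate with amplitude about $\sigma/|a|$, which is cheaper where $a$ is large. If $a$ depends on the solution, the interpolator distorts the solution to lower this price. The distortion has low frequency, so the PDE does not damp it.

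### 1.1 Related Works

**Physics-informed Machine Learning:** The closest work is [1]. Its variance bound contains a concentration coefficient, adapted from [6], which is bounded for sub-Gaussian features. Without that hypothesis, the bound does not tend to zero once $k-m\ge3d/4$. Convergence results for (1) with nonlinear $\mathcal A$ [2, 3, 5] concern exact data and solutions in the kernel space. Rough forcing is treated in [4] by replacing collocation with a weak-form loss. To our knowledge, the limit of (1) under persistent noise was not known for nonlinear equations.

**Learning with kernel:** For $\mathcal A=\mathrm{id}$, Sobolev interpolation is inconsistent [7, 8, 9]. Testing the minimal norm against sums of bumps is an idea from that literature. The terms benign and tempered are from [10]; we use them in the sense of convergence in probability.

**Homogenization:** We use stationary correctors [11], and we obtain lower bounds from the distribution of blow-ups, as in [12]. That many small constraints can create a new term in a limiting energy is familiar from perforated domains [13]. The bias found here resembles that of least squares with parameter-dependent weights [14], although (1) contains no such weights when $w=1$.

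### 1.2 Contribution and Technical Challenges

- We identify the limit of (1) for every integer $k>m+d/2$ (Theorem 3.3). No commutation or sub-Gaussian feature assumption is made, and $f^*$ need not lie in the kernel space.
- We characterize benign overfitting (Theorem 4.2). The table lists the main consequences.
- Problem (1) is nonconvex and has no closed form. Random designs also contain close pairs and large holes. We handle close pairs with ridge-function bumps whose cost is integrable, and we restore the nonlinear constraints by Brouwer's theorem. Holes are handled by a truncation that preserves the constraints.

| Problem | Weight | Outcome |
|---|---|---|
| Semilinear equation | $w=1$ | benign (Theorem 4.1) |
| Nonlinear diffusion, capillarity | $w=1$ | tempered (Theorem 4.3) |
| Quasilinear equation | $w=1/\alpha(a)$ | benign (Theorem 4.1) |
| Unknown constant potential | $w=1$ | consistent (Theorem 4.4) |
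| Unknown constant diffusivity | $w=1$ | overestimated (Theorem 4.4) |

## 2 Preliminaries, Notations, and Assumptions

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$. Fix integers $m\ge1$ and $s>d/2$, and put $k=m+s$ and $h=n^{-1/d}$. Tensors carry the Frobenius norm. The coefficient $a$ is a symmetric $m$-tensor with symbol $a[\xi]=a\cdot\xi^{\otimes m}$.

To cover nonlinearities of arbitrary growth, we allow an optional bound $\Lambda\in(0,\infty]$ on the state. Set $Z=\{z:|z|\le\Lambda\}$ and

$$\mathcal F=\{f\in W^{m,q}:Jf\in Z\text{ a.e.}\},\qquad \mathcal F_0=\{f\in C^\infty:\sup|Jf|<\Lambda\}.$$

Here $\max\{1,\frac{2d}{d+2}\}<q<2$, so $W^{m,q}$ embeds compactly in $H^{m-1}$. The minimum in (1) is over $H^k\cap\mathcal F$. For $\Lambda=\infty$ this is all of $H^k$.

We take $c_0>0$ and $c_j\ge0$. The weight $w$ is continuous and lies between two positive constants. Since $H^k$ embeds compactly in $C^m$, a minimizer exists whenever (1) is feasible. All statements hold uniformly over the minimizers, in outer probability where necessary.

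**Assumption 2.1 (Operator).**

- **(a) Ellipticity.** The coefficients are $C^1$ on $\mathbb T\times Z$. The functions $a,\nabla a,\nabla_zb$ are bounded, $|\nabla_xb|\le C(1+|z|)$, and $|a(x,z)[\xi]|\ge c_*|\xi|^m$ with $c_*>0$.
- **(b) A priori estimate.** For all $f\in\mathcal F$ and $z\in L^q(\mathbb T;Z)$,
$$\|f\|_{W^{m,q}}\le C\big(1+\|a(\cdot,z)\cdot D^mf+b(\cdot,z)\|_q+\|z-Jf\|_q\big).$$
- **(c) Regularity.** If $f\in\mathcal F$ and $\mathcal Af\in L^2$, then $f\in H^m$.

**Assumption 2.2 (Data).** We have $f^*\in\mathcal F$, and $u^*=\mathcal Af^*$ is continuous. The noise is i.i.d. and independent of the design, with mean zero, variance $\sigma^2>0$ and all moments finite. The design is one of the following.

- **Random:** $d\ge3$, and the $x_i$ are i.i.d. with a continuous positive density $\rho$.
- **Grid:** $d\ge1$, the $x_i$ form the regular grid of mesh $h$, and $\rho=1$.

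**Example 2.3.** Appendix F verifies Assumption 2.1, for a suitable $q$, for these operators with smooth coefficients.

1. $\Lambda<\infty$, $b$ is arbitrary, and $a=\kappa(x,z)a_0(x)$ with $\kappa>0$ and $a_0$ elliptic. This includes every semilinear elliptic operator, and $-\operatorname{div}(\kappa(f)\nabla f)+f$.
2. $\Lambda<\infty$, $m=2$, $b$ is arbitrary, and $a$ satisfies the Cordes condition $(\operatorname{tr}a)^2>(d-1)|a|^2$. This includes the capillarity operator $-\operatorname{div}\big(\nabla f/\sqrt{1+|\nabla f|^2}\big)+f$.
3. $\Lambda=\infty$ and $\mathcal Af=-\kappa(x,Jf)\Delta f+G(f)$, where $\kappa$ and $G'$ lie between positive constants and $\nabla\kappa$ is bounded.
4. $\Lambda=\infty$ and $\mathcal A$ is an invertible linear elliptic operator.

## 3 Main Theorem: Effective Loss of the Minimum Norm Interpolator

### 3.1 The Cell Problem

At scale $h$, the data look like a stationary point process $\Pi\subset\mathbb R^d$ whose points $p$ carry independent noise marks $\varepsilon_p$. For the random design, $\Pi$ is a Poisson process, of intensity one unless stated otherwise. For the grid, it is a uniformly shifted copy of $\mathbb Z^d$. Both marked processes are ergodic.

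A *stationary field* has the form $g(y)=G(\Pi-y)$ with $G$ measurable. Paths in $H^s_{\rm loc}$ are identified with their continuous representatives. Let $\mathcal H$ consist of such fields with $\mathbb E|D^jg|^2<\infty$ for $0\le j\le s$.

Whenever $\mathbb E|D^sg|^2<\infty$, define the spectral measure $S_g$ by $\mathbb E[D^sg(y)\cdot D^sg(0)]=\int e^{i\xi\cdot y}dS_g(\xi)$. For a constant elliptic tensor $a$, put

$$Q_a(g)=\int_{\xi\ne0}\frac{|\xi|^{2m}}{a[\xi]^2}\,dS_g(\xi).$$

Formally, this is the mean of $|D^kv|^2$ when $a\cdot D^mv=g$. The function $Q_a^{1/2}$ is a seminorm, and $Q_a(g)\le C\,\mathbb E|D^sg|^2$. On $\mathcal H$ the reverse bound also holds, because $S_g$ is then $|\xi|^{2s}$ times the spectral measure of $g$.

**Definition 3.1 (Cell energy).** For $t\in\mathbb R$,

$$W(a,t)=\inf\{Q_a(g):\ g\in\mathcal H,\ \mathbb Eg=0,\ g(p)=t+\varepsilon_p\text{ for all }p\in\Pi\}.$$

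This is the cost of fitting the noise and a residual $t$ by oscillations of mean zero.

**Proposition 3.2.** We have $W(a,t)=\alpha(a)\sigma^2+\beta(a)t^2$, where $\alpha(a),\beta(a)\in(0,\infty)$ do not depend on the noise law. Moreover:

1. If $|a[\xi]|\le\mu|a'[\xi]|$ for all $\xi$, then $\alpha(a')\le\mu^2\alpha(a)$, and likewise for $\beta$. Hence both functions are locally Lipschitz and homogeneous of degree $-2$.
2. At Poisson intensity $\lambda$, the cell energy is $\lambda^{2s/d}W$.
3. For the grid, with $e(\xi)=a[\xi]^2|\xi|^{-2k}$,
$$\alpha(a)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\xi}{\sum_{j\in\mathbb Z^d}e(\xi+2\pi j)},\qquad\beta(a)=\frac1{\sum_{j\ne0}e(2\pi j)}.$$

**Remark.** On the grid with $d=s=1$ and $a=1$, the optimal $g$ is the piecewise linear interpolant minus the parabola $6t\,y(1-y)$ on each cell. This gives $\alpha=2$ and $\beta=12$, in agreement with item 3.

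### 3.2 Main Results

Define $\mathcal L:\mathcal F\to[0,\infty]$ by (2), and let $\mathcal M$ be its set of minimizers.

> **Theorem 3.3 (Limit of the interpolator).** Under Assumptions 2.1 and 2.2, the set $\mathcal M$ is nonempty and compact in $H^{m-1}$. Problem (1) is feasible with probability tending to one, and in probability
> $$\operatorname{dist}_{H^{m-1}}(\hat f_n,\mathcal M)\to0,\qquad n^{-2s/d}\,\mathcal R(\hat f_n)\to\min_{\mathcal F}\mathcal L .$$

Appendix D constructs interpolants near a given $f$ whose rescaled cost is close to $\mathcal L(f)$. Appendix E shows that no interpolant near $f$ is cheaper.

## 4 Applications

Assumptions 2.1 and 2.2 remain in force, and the proofs are in Appendix F. Overfitting is *benign at $f^*$* if $\|\hat f_n-f^*\|_2\to0$ in probability. The deciding quantity is the coefficient of $\sigma^2$ in (2):

$$\mathcal N(f)=\int\rho^{2s/d}\,w(x,Jf)\,\alpha\big(a(x,Jf)\big)\,dx.$$

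### 4.1 A Characterization of Benign Overfitting

> **Theorem 4.1 (Sufficiency).** Suppose that $f^*$ is the only solution of $\mathcal Af=u^*$ in $\mathcal F$, and that $w(x,z)\alpha(a(x,z))$ does not depend on $z$. Then $\hat f_n\to f^*$ in $H^{m-1}$ in probability. The second hypothesis holds for
>
> 1. semilinear equations, $a=a(x)$, with $w=1$;
> 2. all equations in the class, with $w=1/\alpha(a(x,z))$.

> **Theorem 4.2 (Characterization).** Suppose that each $f^*\in\mathcal F_0$ is the only solution of its equation in $\mathcal F$. Overfitting is benign at every $f^*\in\mathcal F_0$ if and only if $\mathcal N$ is constant on $\mathcal F_0$. Otherwise there are $f^*\in\mathcal F_0$ and $c>0$ with $\mathbb P(\|\hat f_n-f^*\|_2\ge c)\to1$.
>
> For the random design with $m=2$ or $\Lambda=\infty$, overfitting is benign for every $f^*\in\mathcal F_0$ and every $\rho$ if and only if $w(x,z)\alpha(a(x,z))$ does not depend on $z$.

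### 4.2 From Benign Overfitting to Tempered Overfitting

For several classical equations, the failure occurs at essentially every smooth target.

> **Theorem 4.3.** Let $w=1$ and $f^*\in\mathcal F_0$. Consider one of the following:
>
> 1. $\mathcal Af=-\operatorname{div}(\kappa(f)\nabla f)+f$, with $\Lambda<\infty$, $\kappa$ smooth and positive, and $\kappa'$ nowhere zero;
> 2. $\mathcal Af=-(2+\tanh f)\Delta f+f$, with $\Lambda=\infty$;
> 3. the capillarity operator, with $\Lambda<\infty$ and $f^*$ nonconstant.
>
> For every $\sigma>0$, with probability tending to one, $\|\hat f_n-f^*\|_2$ lies between two positive constants. There are also $c,C>0$, independent of $\sigma\in(0,1]$, such that with probability tending to one
> $$\|\hat f_n-f^*\|_{H^1}^2\ge c\sigma^4,$$
> and in case 3 also $\|\hat f_n-f^*\|_{H^1}^2\le C\sigma^4$.

### 4.3 Unknown Coefficients

The same mechanism affects linear equations with an unknown coefficient. Let $\rho=w=1$ and $\Lambda=\infty$. Let $-\Delta\varphi=\mu\varphi$, with $\mu>0$ and $\|\varphi\|_2=1$.

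Suppose the data come from $\mathcal A_{\theta^*}f^*$, with $\theta^*\in[\theta_0,\theta_1]\subset(0,\infty)$. Suppose also that one measurement $\gamma=\int f^*\varphi\ne0$ is known exactly. In both models below, $u^*$ and $\gamma$ determine $\theta^*$. Let $(\hat\theta_n,\hat f_n)$ minimize $\mathcal R(f)$ subject to $\theta\in[\theta_0,\theta_1]$, $\int f\varphi=\gamma$ and $\mathcal A_\theta f(x_i)=y_i$.

> **Theorem 4.4.** For $\mathcal A_\theta=-\Delta+\theta$, we have $\hat\theta_n\to\theta^*$ in probability. For $\mathcal A_\theta=-\theta\Delta+1$,
> $$\hat\theta_n\to\min\Big\{\theta_1,\ \theta^*+\frac{\alpha(I)}{\beta(I)}\,\frac{\sigma^2}{\mu^2\gamma^2\theta^*}\Big\}\quad\text{in probability.}$$

### 4.4 Implication of the Results

**Selection of Inductive Bias:** A smoother kernel does not remove the failure, since Theorem 4.3 holds for every admissible $k$. The norm has to charge the same price for noise in every state. If $a=\kappa(x,z)a_0(x)$, homogeneity shows that the explicit weight $w=\kappa^2$ does this. Neither this weight nor $1/\alpha(a)$ depends on $n$, $\rho$ or the noise law.

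**Takeaway to Practitioners:** Nonlinearities in lower-order terms do not harm consistency. When an unknown enters the leading coefficients, minimum norm fitting can produce a bias that more data will not remove.

## 5 Conclusions

Physics-informed interpolation asymptotically minimizes a least-squares residual plus a price for fitting noise. It is benign for all smooth targets exactly when that price is independent of the solution.

The results concern global minimizers on the torus with integer smoothness, and they give no rate in $n$. Random designs with $d\le2$, boundary conditions and fully nonlinear equations are not covered.

## Appendix A: Additional Notations and Some Useful Lemmas

Write $B_R=B(0,R)$, and let $\langle u\rangle_B$ be the average of $u$ over $B$. Fix a smooth probability density $\vartheta$ supported in $B_1$, and put $\vartheta_R=R^{-d}\vartheta(\cdot/R)$. Constants never depend on $n$. The first two lemmas are variants of the sampling inequalities in [15, 16].

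**Lemma A.1.** Let $B$ be a ball of radius $R$, let $u\in H^s(B)$, and put $A=R^s\langle|D^su|^2\rangle_B^{1/2}$. For $x,x'\in B$,

$$|u(x)-u(x')|\le C\,(|x-x'|/R)^{1/2}\,(\langle|u|\rangle_B+A).\tag{3}$$

There is $\delta_0>0$ such that, if every point of $B$ is within $\delta_0R$ of a zero of $u$ in $B$, then

$$\sup_B|u|+\sum_{j\le s}R^j\langle|D^ju|^2\rangle_B^{1/2}\le CA.\tag{4}$$

*Proof.* Scale to $R=1$. Since $s-d/2\ge1/2$, the space $H^s(B)$ embeds in $C^{0,1/2}$. Its norm is equivalent to $\|u\|_1+\|D^su\|_2$. This gives (3). Taking $x'$ to be a nearby zero gives $\sup|u|\le C\delta_0^{1/2}(\sup|u|+A)$. For small $\delta_0$, absorb the first term and use the norm equivalence again. ∎

Let $\pi(x)$ be a design point nearest to $x$, and put $r(x)=h+|x-\pi(x)|$.

**Lemma A.2.** There is $p_0<\infty$ such that, for all $\delta>0$ and $u\in H^s(\mathbb T)$,

$$\|u\circ\pi-u\|_q\le\delta\|u\|_q+C_\delta\|r^s\|_{p_0}\|D^su\|_2 .$$

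*Proof.* Extend $u$ periodically and apply (3) on $B(x,Lr(x))$, with $L>1$. If $\mathsf M$ is the Hardy–Littlewood maximal operator, this gives

$$|u\circ\pi-u|\le CL^{-1/2}\,\mathsf Mu+CL^sr^s\,(\mathsf M|D^su|^2)^{1/2}.$$

The operator $\mathsf M$ is bounded on $L^q$. Its weak $(1,1)$ bound gives $\|(\mathsf M|D^su|^2)^{1/2}\|_{q_1}\le C\|D^su\|_2$ for $q<q_1<2$. Apply Hölder's inequality and take $L$ large. ∎

Put $\eta=1/(4s)$. With a constant $C_0\ge1$ fixed in the next proof, define

$$K_i=\prod_{j:\,0<|x_j-x_i|<h}\frac{C_0h}{|x_j-x_i|},\qquad M_i=\#\{j:|x_j-x_i|<2h\},\qquad\Gamma_i=M_iK_i^{5/2}.$$

**Lemma A.3 (Ridge bumps).** There are unit vectors $\nu_i$ and functions $\psi_i\in C_c^\infty(B(x_i,h))$ with $D^m\psi_i(x_j)=\delta_{ij}\nu_i^{\otimes m}$. For $v_\tau=\sum_i\tau_i\psi_i$,

$$h^{2s}\|v_\tau\|_{H^k}^2\le\frac Cn\sum_i\Gamma_i\tau_i^2,\qquad\|v_\tau\|_{C^{m-1}}\le Ch\max_iM_i\,\max_iK_i^{1-\eta}\,\max_i|\tau_i|.\tag{5}$$

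*Proof.* Translate and scale so that $x_i=0$ and $h=1$. Put $\ell=K_i^{-\eta}\le1$, $I=\{j:0<|x_j|<\ell\}$ and $N=|I|$.

The spherical average of $\log|\nu\cdot e_1|$ is finite. Averaging over $\nu$ therefore gives a unit vector with $\prod_I|\nu\cdot x_j|\ge c^N\prod_I|x_j|$, where $c=c(d)\in(0,1)$. Let

$$P(t)=\prod_{j\in I}\Big(1-\frac t{\nu\cdot x_j}\Big),$$

and let $\tilde P$ be its $m$-fold integral from $0$. On the complex disc $|t|\le2\ell$, we have $|P|\le A:=\prod_I3\ell/(c|x_j|)$. Cauchy's estimates give $|\tilde P^{(j)}|\le CA\ell^{m-j}$ on $[-\ell,\ell]$ for $j\le k$.

Divide $\{\ell/2<|x|<\ell\}$ into $N+1$ open annuli of equal width. One of them contains no design point. Let $\chi$ be a radial cutoff that drops from $1$ to $0$ in its middle third, and set $\psi_i(x)=\chi(x)\tilde P(\nu\cdot x)$. The cutoff is constant near each design point, so $D^m\psi_i$ has the required values.

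With $C_0=3\cdot2^k/c$, we have $(N+1)^kA\le K_i$. Undoing the scaling gives

$$|D^j\psi_i|\le CK_i\,(hK_i^{-\eta})^{m-j}\qquad(j\le k).$$

At most $M_i$ supports meet that of $\psi_i$, and $2(1+s\eta)=5/2$. This proves (5). ∎

The choices can be made measurably and covariantly under translations, by taking the first suitable $\nu$ in a countable dense set and the first empty annulus. The construction therefore applies also to $\Pi$, with $h=1$.

## Appendix B: Concentration Lemmas

Let $\Pi_{n,x}$ be the periodically extended data seen from $x$. Its points are $(x_i-x)/h$ and its marks are $\varepsilon_i$. A function of a configuration is *local* if it is measurable and depends only on the restriction to a fixed ball.

Write $\mathbb E_\lambda$ for expectation at intensity $\lambda$, and $\mathbb E^0_\lambda$ for the Palm expectation. Under the latter, the configuration is the Poisson process with an added marked point at $0$, or the marked lattice $\mathbb Z^d$. Let $\Gamma$ and $\varepsilon_0$ be the weight and mark of the point $0$. Campbell's formula states that

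$$\lambda\,\mathbb E_\lambda^0F=\mathbb E_\lambda\sum_{p\in\Pi\cap[0,1)^d}F(\Pi-p).$$

We write $y\circ\pi$ for the label of the nearest design point.

**Lemma B.1.**

1. The moments $\mathbb E[\Gamma_i^{1.1}\mid x_i]$ are uniformly bounded. Also $h\max M_i\max K_i^{1-\eta}\max(1+|\varepsilon_i|)=o_P(1)$.
2. $\|r^s\|_{p_0}=O_P(h^s)$, $\|r\|_\infty=o_P(1)$ and $\|y\circ\pi\|_2=O_P(1)$.
3. For continuous $\phi$ and bounded local $\Phi$, in probability,
$$\int\phi(x)\Phi(\Pi_{n,x})\,dx\to\int\phi(x)\,\mathbb E_{\rho(x)}\Phi\,dx.$$
4. Let $\Psi(x,\cdot)$ be local with a common radius and continuous in $x$, with $0\le\Psi\le C\Gamma(1+\varepsilon_0^2)$. Then $x\mapsto\mathbb E^0_{\rho(x)}\Psi(x,\cdot)$ is continuous, and
$$\mathbb E\,\frac1n\sum_i\Psi(x_i,\Pi_{n,x_i})\to\int\rho(x)\,\mathbb E^0_{\rho(x)}\Psi(x,\cdot)\,dx .$$

*Proof.* Consider first the random design. For $0<p<d$, independence gives

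$$\mathbb E[K_i^p\mid x_i]\le\Big(1+\|\rho\|_\infty\int_{B_h}(C_0h/|x|)^p\,dx\Big)^{n-1}\le C_p.$$

The same bound holds under the Palm law. All moments of $M_i$ and $\varepsilon_i$ are bounded. Since $1.1\cdot\frac52<3\le d$, Hölder's inequality bounds the moment of $\Gamma_i$.

Choose $p\in(d(1-\eta),d)$. Then $\max K_i=O_P(n^{1/p})$, so $h\max K_i^{1-\eta}$ decays polynomially. The other two maxima are $O_P(n^\delta)$ for every $\delta>0$. This proves item 1.

Item 2 follows from $\mathbb P(|x-\pi(x)|>th)\le e^{-ct^d}$, a union bound over a net, and the independence of noise and design.

For item 3 we follow [17]. If $x\ne x'$, the restrictions of $\Pi_{n,x}$ and $\Pi_{n,x'}$ to a ball converge jointly, in total variation, to independent Poisson processes. By dominated convergence, the mean of the integral converges and its variance tends to zero.

Given $x_1=x$, the restriction of $\Pi_{n,x}$ to a ball converges in total variation to that of the Palm law. This limit is continuous in $\lambda$ in total variation. Together with the uniform integrability from item 1, this proves item 4.

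On the grid, $K_i=1$, $M_i\le C$ and $r\le Ch$. In item 3, $\mathbb E\Phi(\Pi_{n,x})$ is a fixed periodic function of $x/h$ with average $\mathbb E\Phi$, and values at distinct $x$ are eventually independent. Item 4 is the convergence of Riemann sums. ∎

## Appendix C: Bounds on the Cell Energy

Call a ball of radius $R$ *full* if each of its points is within $\delta_0R$ of a point of $\Pi$ in the ball. Cover $B_{6R}$ by a bounded number of cubes whose side is a small multiple of $R$. If all are occupied, every ball of radius between $R$ and $4R$ centred in $B_{2R}$ is full. This event has probability at least $1-Ce^{-cR^d}$.

**Proof of Proposition 3.2.** *Finiteness.* The field

$$g^\circ=\sum_{p\in\Pi}(t+\varepsilon_p)\,\nu_p^{\otimes m}\cdot D^m\psi_p$$

takes the value $t+\varepsilon_p$ at $p$. It lies in $\mathcal H$ by the bump estimates and Campbell's formula. It has mean zero because each summand has integral zero.

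*Decomposition.* Let $P_0$ be conditional expectation given the unmarked points. Let $P_1$ be the orthogonal projection onto sums $\sum_p\ell_p\varepsilon_p$ whose coefficients depend only on the unmarked points. These projections are mutually orthogonal and commute with translations. Hence $Q_a(g)\ge Q_a(P_0g)+Q_a(P_1g)$, with equality if $g=P_0g+P_1g$.

Given the unmarked points, both projections commute with point evaluation, which is continuous on $H^s_{\rm loc}$. For admissible $g$, it follows that $P_0g(p)=t$ and $P_1g(p)=\varepsilon_p$, and both fields have mean zero. The problem thus splits in two.

The first part has value $\beta(a)t^2$ by homogeneity. The second is an infimum over stationary fields $\sum_p\varepsilon_p\ell_p(y)$ with $\ell_p(p')=\delta_{pp'}$. Their covariance is $\sigma^2\,\mathbb E\sum_p\ell_p(y)\ell_p(0)$. Its value is therefore $\alpha(a)\sigma^2$, with $\alpha$ independent of the noise law.

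*Positivity.* Let $g\in\mathcal H$ have mean zero and equal $1$ on $\Pi$. Let $R_*$ be the least integer for which $B_{R_*}$ is full. Applying (4) to $g-1$ gives

$$1\le\mathbb E|g(0)-1|\le C\sum_RR^s\,\mathbb P(R_*=R)^{1/2}\,(\mathbb E|D^sg|^2)^{1/2}.$$

The sum converges, so $\beta>0$.

Next let $g(p)=\varepsilon_p$. Let $N_0$ be the dimension of the polynomials of degree less than $s$. Fix a ball $B$ whose number $N$ of points exceeds $N_0$ with positive probability. On $B$, the field $g$ is uniformly within $C\|D^sg\|_{L^2(B)}$ of such a polynomial. Given the points, the expected squared distance from $(\varepsilon_p)_{p\in B}$ to the space of polynomial values is at least $\sigma^2(N-N_0)$. Hence $\mathbb E|D^sg|^2\ge c\sigma^2\,\mathbb E[(N-N_0)_+/(N\vee1)]$, and $\alpha>0$.

*Items 1–3.* Item 1 follows from $Q_{a'}\le\mu^2Q_a$, and item 2 from dilation. On the lattice, $\ell_p(y)=\ell(y-p)$ with $\ell\in H^s(\mathbb R^d)$. Thus $\alpha$ is the minimum of $(2\pi)^{-d}\int|\hat\ell|^2/e$ subject to $\sum_j\hat\ell(\xi+2\pi j)=1$. Likewise, $\beta$ is the minimum of $\sum_{j\ne0}|g_j|^2/e(2\pi j)$ over Fourier coefficients with $\sum_{j\ne0}g_j=1$. Cauchy–Schwarz gives both formulas. ∎

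Holes in the design prevent a direct $L^2$ bound on $D^m\hat f_n$. The next lemma shows that none is needed. Both lemmas below hold at every intensity, with $W$ denoting the corresponding cell energy.

**Lemma C.1.** Let $g$ be a stationary field with paths in $H^s_{\rm loc}$. Suppose that $\mathbb E|g|<\infty$, $\mathbb Eg=0$, $\mathbb E|D^sg|^2<\infty$ and $g(p)=t+\varepsilon_p$ on $\Pi$. Then $Q_a(g)\ge W(a,t)$.

*Proof.* The field $u=g-g^\circ$ vanishes on $\Pi$. Put

$$\chi_R=\vartheta_R*\mathbf 1\{x:B(x,4R)\text{ is full}\},\qquad Y_R=\langle|D^su|^2\rangle_{B_{6R}}.$$

Then $\chi_R$ is stationary, $0\le\chi_R\le1$, and $|D^j\chi_R|\le CR^{-j}$. If $\chi_R$ is not identically zero on $B_R$, some full ball $B(x,4R)$ lies between $B_R$ and $B_{6R}$. So (4) and the product rule give, in every case,

$$\langle|D^j(\chi_Ru)|^2\rangle_{B_R}\le CR^{2(s-j)}Y_R\qquad(j\le s).$$

In particular $\chi_Ru\in\mathcal H$.

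Outside an event $E_R$ with $\mathbb P(E_R)\to0$, we have $\chi_R=1$ on $B_R$. The $Y_R$ are uniformly integrable, being averages of identically distributed integrable variables. By stationarity,

$$\mathbb E|D^s(u-\chi_Ru)|^2\le C\,\mathbb E[Y_R\mathbf 1_{E_R}]\to0,\qquad\mathbb E|u-\chi_Ru|\to0.$$

Hence $g_R=g^\circ+\chi_Ru$ satisfies $Q_a(g_R)\to Q_a(g)$ and $\mathbb Eg_R\to0$. The field $g_R-\mathbb Eg_R$ is admissible for $W(a,t-\mathbb Eg_R)$, and $W$ is continuous in $t$. ∎

For a continuous stationary field $u$, define its defect by $\mathcal D(u)=\mathbb E^0[\Gamma\,(u(0)-t-\varepsilon_0)^2]$.

**Lemma C.2 (Local correctors).** For every $\delta>0$ there is a field

$$V(y)=\int\phi(y-y')\,\Phi(\Pi-y')\,dy',$$

with $\phi\in C_c^\infty$ and $\Phi$ bounded and local, such that $\mathbb E|D^kV|^2<W(a,t)+\delta$ and $\mathcal D(a\cdot D^mV)<\delta$.

*Proof.* By Campbell's formula and dominated convergence, $\mathcal D(u_j)\to\mathcal D(u)$ whenever the $u_j$ are uniformly bounded and $\sup_{[0,1]^d}|u_j-u|\to0$ in probability. Start from an admissible $g$ with $Q_a(g)<W+\delta$.

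*Step 1: truncation.* Let $\chi_M=\vartheta*\mathbf 1\{x:\|g\|_{H^s(B(x,2))}\le M\}$. The field $\chi_Mg$ has a deterministic bound in $C^{0,1/2}$. As $M\to\infty$, the derivatives of $\chi_M$ stay bounded, and $\chi_M$ eventually equals $1$ on each bounded set. Dominated convergence gives $\chi_Mg\to g$ in $\mathcal H$.

Put $g_1=\chi_Mg-\mathbb E[\chi_Mg]$. Its error at a point $p\in\Pi$ is at most $(1-\chi_M(p))|t+\varepsilon_p|+|\mathbb E[\chi_Mg]|$. For large $M$, we therefore have $Q_a(g_1)<W+\delta$ and $\mathcal D(g_1)<\delta$.

*Step 2: inversion.* Take an even $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Define a real Schwartz function by

$$\hat\phi_R(\xi)=\frac{\zeta(\xi/R)-\zeta(R\xi)}{i^m\,a[\xi]},$$

and put $V_R=\phi_R*g_1$. Then $\mathbb E|D^kV_R|^2\le Q_a(g_1)$.

The field $a\cdot D^mV_R$ is the difference of two mollifications of $g_1$, at scales $1/R$ and $R$. Both are bounded uniformly in $R$. The first tends uniformly to $g_1$. The second tends to $\mathbb Eg_1=0$ by the mean ergodic theorem, and has gradient $O(1/R)$. So $\mathcal D(a\cdot D^mV_R)<\delta$ for large $R$.

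*Step 3: localization.* Approximate $\phi_R$ in $W^{k,1}$ by $\phi\in C_c^\infty$. Then replace $g_1(0)$ by its conditional expectation $\Phi$ given the configuration in $B_L$. By martingale convergence, $\Phi\to g_1(0)$ boundedly in $L^2$ as $L\to\infty$. Under both approximations, the derivatives of $V$ up to order $k$ stay bounded and converge locally uniformly in probability. The strict inequalities persist. ∎

## Appendix D: Upper Bound for the Norm

**Lemma D.1 (Exact interpolation).** Let $f\in\mathcal F_0$. Let $f_n$ be random smooth functions with $\|f_n\|_{C^m}\le C_1$ and $\|f_n-f\|_{C^{m-1}}\le C_1h$. Put $e_i=y_i-\mathcal Af_n(x_i)$. With probability tending to one, there is $v_n$ such that $f_n+v_n$ is feasible for (1), and

$$\|v_n\|_{C^{m-1}}=o_P(1),\qquad h^{2s}\|v_n\|_{H^k}^2\le\frac Cn\sum_i\Gamma_ie_i^2+o_P(1).$$

The constant $C$ does not depend on $C_1$.

*Proof.* Consider the box of all $\tau$ with $|\tau_i|\le(|e_i|+1)/c_*$. We have $|e_i|\le|\varepsilon_i|+O(1)$. By (5) and Lemma B.1, $\|v_\tau\|_{C^{m-1}}=o_P(1)$ uniformly on the box. In particular $f_n+v_\tau\in\mathcal F$ throughout the box, with probability tending to one.

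With $z_i=J(f_n+v_\tau)(x_i)$, define

$$T_i(\tau)=\frac{y_i-a(x_i,z_i)\cdot D^mf_n(x_i)-b(x_i,z_i)}{a(x_i,z_i)[\nu_i]}.$$

This map is continuous, and $|T_i(\tau)|\le(|e_i|+o_P(1))/c_*$ uniformly in $i$ and $\tau$. With probability tending to one it maps the box into itself, so Brouwer's theorem gives a fixed point $\tau$.

Since $D^mv_\tau(x_i)=\tau_i\nu_i^{\otimes m}$, the fixed point equation says that $\mathcal A(f_n+v_\tau)(x_i)=y_i$. The norm bound follows from (5), the bound on $T_i$, and $n^{-1}\sum\Gamma_i=O_P(1)$. ∎

**Theorem D.2.** For every $\delta'>0$, with probability tending to one, (1) is feasible and $h^{2s}\mathcal R(\hat f_n)\le\inf_{\mathcal F}\mathcal L+\delta'$.

*Proof.* If $\mathcal L(f)<\infty$, then $f\in H^m$ by Assumption 2.1(c). Mollifying $f$ and multiplying by constants increasing to $1$ approximates it in $H^m$ by elements of $\mathcal F_0$. The functional $\mathcal L$ is continuous in $H^m$. So it suffices to prove the bound with $\mathcal L(f)$ for a fixed $f\in\mathcal F_0$.

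Put $a_x=a(x,Jf(x))$ and $t_x=u^*(x)-\mathcal Af(x)$, and fix $\delta>0$. At each $x_0$, apply Lemma C.2 to $(a_{x_0},t_{x_0})$ at intensity $\rho(x_0)$. By continuity, the resulting $V$ satisfies

$$\mathbb E_{\rho(x)}|D^kV|^2<\rho(x)^{2s/d}W(a_x,t_x)+\delta,\qquad\mathbb E^0_{\rho(x)}\big[\Gamma\,(a_x\cdot D^mV(0)-t_x-\varepsilon_0)^2\big]<\delta$$

for $x$ near $x_0$. Take a finite cover by such neighbourhoods, with fields $V_l$ and a smooth partition of unity $\chi_l$.

The formula for $V_l$ makes sense on every configuration and has bounded derivatives. Evaluate it on $\Pi_{n,0}$ and set

$$f_n(x)=f(x)+h^m\sum_l\chi_l(x)V_l(x/h).$$

These functions satisfy the hypotheses of Lemma D.1. Moreover, $h^sD^jf_n=O(h)$ for $j<k$, and

$$h^sD^kf_n=\sum_l\chi_l\,(D^kV_l)(\cdot/h)+O(h),$$

$$e_i=\sum_l\chi_l(x_i)\big[t_{x_i}+\varepsilon_i-a_{x_i}\cdot(D^mV_l)(x_i/h)\big]+O(h).$$

Convexity of the square and items 3 and 4 of Lemma B.1 give

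$$h^{2s}\mathcal R(f_n)\le\mathcal L(f)+C\delta+o_P(1),\qquad\limsup_n\ \mathbb E\,\frac1n\sum_i\Gamma_ie_i^2\le2\delta .$$

By Markov's inequality, $n^{-1}\sum\Gamma_ie_i^2\le\sqrt\delta$ with probability at least $1-2\sqrt\delta-o(1)$. Apply Lemma D.1 on this event. The weight $w(x,J(f_n+v_n))$ converges uniformly to $w(x,Jf)$ in probability, so

$$h^s\mathcal R(f_n+v_n)^{1/2}\le(\mathcal L(f)+C\delta)^{1/2}+C\delta^{1/4}+o_P(1).$$

Here $C$ is independent of $\delta$. Since $\mathcal R(\hat f_n)\le\mathcal R(f_n+v_n)$, letting $\delta\to0$ completes the proof. ∎

## Appendix E: Lower Bound for the Norm

Give marked configurations the vague topology, and let $X$ be uniform on $\mathbb T$. Call a deterministic sequence of data sets, with $n\to\infty$, *regular* if:

- the bounds in Lemma B.1(2) hold with $O$ and $o$ in place of $O_P$ and $o_P$;
- the law of $(X,\Pi_{n,X})$ converges weakly to $dx\,\mathbb P_{\rho(x)}(d\Pi)$.

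In the next two statements the data are regular, and the $f_n$ are feasible with $h^{2s}\mathcal R(f_n)\le C$.

**Lemma E.1.** The sequence $f_n$ is bounded in $W^{m,q}$.

*Proof.* Let $z=Jf_n\circ\pi$. Since $h^s\|f_n\|_{H^k}\le C$, Lemma A.2 gives

$$\|z-Jf_n\|_q+\|D^mf_n\circ\pi-D^mf_n\|_q\le\delta\|f_n\|_{W^{m,q}}+C_\delta .$$

The constraint at $\pi(x)$ gives

$$|a(x,z)\cdot D^mf_n+b(x,z)|\le|y\circ\pi|+C|D^mf_n\circ\pi-D^mf_n|+Cr\,(1+|z|+|D^mf_n|).$$

Assumption 2.1(b) now yields $\|f_n\|_{W^{m,q}}\le C_\delta+C(\delta+\|r\|_\infty)\|f_n\|_{W^{m,q}}$. Take $\delta$ small and $n$ large, and absorb the last term. ∎

**Theorem E.2.** If $f_n\rightharpoonup f$ in $W^{m,q}$, then $f\in\mathcal F$ and $\liminf h^{2s}\mathcal R(f_n)\ge\mathcal L(f)$.

*Proof.* We have $Jf_n\to Jf$ in $L^2$, so $f\in\mathcal F$. Pass to a subsequence attaining the lower limit. Write $a_x,b_x,w_x$ for the values at $(x,Jf(x))$. In this proof, the only randomness before passing to the limit is $X$.

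*Step 1: blow-up.* Put $U_n(y)=D^mf_n(X+hy)$ for $y\in\mathbb R^d$. For every $y$,

$$\mathbb E|U_n(y)|^q=\|D^mf_n\|_q^q,\qquad\mathbb E|D^sU_n(y)|^2=h^{2s}\|D^kf_n\|_2^2.$$

Both are bounded, so $\mathbb E\|U_n\|_{H^s(B_R)}\le C_R$. Thus $U_n$ is tight for locally uniform convergence. Along a subsequence,

$$(X,Jf(X),\Pi_{n,X},U_n)\Rightarrow(X,Jf(X),\Pi,U).$$

Given $X=x$, the configuration $\Pi$ has law $\mathbb P_{\rho(x)}$.

*Step 2: properties of the limit.*

(i) Given $X$, the pair $(\Pi,U)$ is stationary. Indeed, translating $(\Pi_{n,X},U_n)$ by $y$ has the same effect on its joint law with $X$ as replacing $X$ by $X-hy$.

(ii) We have $\mathbb E|U(0)|^q<\infty$ and $\mathbb E[U(0)\mid X]=D^mf(X)$. This follows from Fatou's lemma, uniform integrability of $U_n(0)$, and weak convergence of $D^mf_n$.

(iii) The tensor $DU$ is fully symmetric, since this distributional identity survives locally uniform limits.

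(iv) Almost surely, $a_X\cdot U(p)+b_X=u^*(X)+\varepsilon_p$ for all $p\in\Pi$. To see this, use Taylor's formula:

$$\sup_{|y|\le R}|Jf_n(X+hy)-Jf_n(X)|\le C_Rh\Big(|Jf_n(X)|+\sup_{B_R}|U_n|\Big).$$

Hence $Jf_n(X+hy)\to Jf(X)$ uniformly on $B_R$, in probability. The interpolation constraints then give the claimed identity for $U_n$ at all points of $\Pi_{n,X}$ in $B_R$, up to a uniform error $o_P(1)$. In a Skorokhod coupling, each marked point of $\Pi$ is a limit of marked points of $\Pi_{n,X}$. So the identity passes to the limit.

(v) We have $\mathbb E\big[w_X\langle|D^sU|^2\rangle_{B_1}\big]\le\liminf h^{2s}\mathcal R(f_n)$. Indeed,

$$h^{2s}\mathcal R(f_n)\ge\mathbb E\,\big\langle w\big(X+h\,\cdot,Jf_n(X+h\,\cdot)\big)\,|D^sU_n|^2\big\rangle_{B_1}.$$

For any $\delta>0$, the weight exceeds $(1-\delta)w_X$ throughout $B_1$ on events of probability tending to one. Restricting to these events does not change the weak limit. The map $(x,z,U)\mapsto w(x,z)\langle|D^sU|^2\rangle_{B_1}$ is nonnegative and lower semicontinuous, so the portmanteau theorem applies. Then let $\delta\to0$.

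*Step 3: comparison with the cell problem.* Condition on $X=x$, for almost every $x$. Let $\bar U=\mathbb E[U\mid X=x,\Pi]$, defined as a Bochner integral in $H^s_{\rm loc}$. By (i), this is a stationary field over $\Pi$. It inherits the mean in (ii) and the affine identities (iii) and (iv). Therefore

$$g=a_x\cdot\big(\bar U-D^mf(x)\big)$$

satisfies the hypotheses of Lemma C.1 with $t=u^*(x)-\mathcal Af(x)$.

The field $F=D^s\bar U$ is square integrable, and $DF$ is fully symmetric. For $\xi\ne0$, the only $k$-tensors $T$ for which $\xi\otimes T$ is fully symmetric are the multiples of $\xi^{\otimes k}$. Away from the origin, the matrix spectral density of $F$ therefore has its range in this direction.

Since $D^sg$ is the contraction of $F$ with $a_x$, the measure $S_g$ equals $a_x[\xi]^2|\xi|^{-2m}$ times the trace spectral measure of $F$ on $\{\xi\ne0\}$. Lemma C.1 and Jensen's inequality give

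$$\rho(x)^{2s/d}\,W\big(a_x,u^*(x)-\mathcal Af(x)\big)\le Q_{a_x}(g)\le\mathbb E|F|^2\le\mathbb E\big[\langle|D^sU|^2\rangle_{B_1}\mid X=x\big].$$

Multiply by $w_x$, integrate over $x$, and use (v). ∎

**Proof of Theorem 3.3.** We have $\mathcal L(f^*)<\infty$. Sublevel sets of $\mathcal L$ are bounded in $W^{m,q}$, by Assumption 2.1(b) with $z=Jf$. Along a weakly convergent sequence in such a set, $Jf$ converges in $L^2$. Thus $\mathcal N$ converges, and the weighted residuals $(\rho^{2s/d}w\beta)^{1/2}(\mathcal Af-u^*)$ converge in distributions. Being bounded in $L^2$, they converge weakly there. So $\mathcal L$ is lower semicontinuous and has compact sublevel sets in $H^{m-1}$. This proves the claim about $\mathcal M$.

Theorem D.2 gives feasibility and the upper bound. Suppose that along a subsequence, with probability at least $\delta$, some minimizer satisfies

$$\operatorname{dist}_{H^{m-1}}(\hat f_n,\mathcal M)\ge\delta\quad\text{or}\quad h^{2s}\mathcal R(\hat f_n)\le\min\mathcal L-\delta .$$

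Apply Lemma B.1(3) to a countable convergence-determining family of test functions. It shows that the law of $(X,\Pi_{n,X})$ given the data converges weakly, in probability.

Together with Lemma B.1(2) and Theorem D.2, this lets us select from these events a regular sequence of data sets with $h^{2s}\mathcal R(\hat f_n)\le\min\mathcal L+o(1)$. By Lemma E.1 and Theorem E.2, a subsequence of the minimizers converges in $H^{m-1}$ to some $f$ with

$$\min\mathcal L\le\mathcal L(f)\le\liminf h^{2s}\mathcal R(\hat f_n)\le\min\mathcal L.$$

This contradicts both alternatives. ∎

## Appendix F: Applications

### F.1 Benign Overfitting

**Proof of Theorem 4.1.** The functional $\mathcal N$ is constant and $\beta>0$. Hence $\mathcal M$ is the solution set of $\mathcal Af=u^*$, and Theorem 3.3 applies. The weight $1/\alpha(a)$ is admissible because the values of $a$ lie in a compact set of elliptic tensors. ∎

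**Proof of Theorem 4.2.** If $\mathcal N$ is constant on $\mathcal F_0$, it is constant on $\mathcal F$ by density in $H^{m-1}$. Then $\mathcal M=\{f^*\}$.

Conversely, suppose that every $f^*\in\mathcal F_0$ minimizes its own effective loss. Taking each of $f,g\in\mathcal F_0$ in turn as the truth gives

$$\sigma^2|\mathcal N(f)-\mathcal N(g)|\le C\|\mathcal Af-\mathcal Ag\|_2^2 .$$

Along a segment $f_t$ in the convex set $\mathcal F_0$, the right side is $O(|t-t'|^2)$. Thus $t\mapsto\mathcal N(f_t)$ has derivative zero, and $\mathcal N$ is constant.

So if $\mathcal N$ is not constant, some $f^*\in\mathcal F_0$ lies outside its own set $\mathcal M$. By compactness, it has positive $L^2$ distance from $\mathcal M$. Theorem 3.3 gives the stated lower bound.

Finally, $\rho^{2s/d}$ ranges over all positive continuous functions, up to scale. Hence $\mathcal N$ is constant for every $\rho$ exactly when $w\,\alpha(a)$ takes the same value at $(x,Jf(x))$ and $(x,0)$ for all $x$ and all $f\in\mathcal F_0$. Every $z$ with $|z|<\Lambda$ occurs as such a $Jf(x)$. This is clear if $\Lambda=\infty$. If $m=2$, take

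$$f(x')=z_0+\sum_{j=1}^d\frac{z_j\sin(2\pi N(x'_j-x_j))}{2\pi N}$$

with $N$ large. Continuity extends the identity to $Z$. ∎

### F.2 Tempered Overfitting

**Proof of Theorem 4.3.** We first find a smooth $\phi$ such that

$$\mathcal N(f^*+t\phi)\le\mathcal N(f^*)-ct\quad\text{for small }t>0.\tag{6}$$

In cases 1 and 2, $\mathcal N(f)=\alpha(I)\int\rho^{2s/d}\kappa(f)^{-2}$, where $\kappa=2+\tanh$ in case 2. The constant $\phi=\operatorname{sign}\kappa'$ works.

In case 3, with $p=\nabla f$,

$$|a(p)[\xi]|=(1+|p|^2)^{-1/2}\Big(|\xi|^2-\frac{(p\cdot\xi)^2}{1+|p|^2}\Big).$$

For $0\le\tau\le1$, Proposition 3.2(1) gives

$$\alpha(a(\tau p))\le\frac{1+\tau^2|p|^2}{1+|p|^2}\,\alpha(a(p)).$$

Since $\nabla f^*\not\equiv0$, the choice $\phi=-f^*$ works.

By (6), $\mathcal L(f^*+t\phi)\le\mathcal L(f^*)-c\sigma^2t+Ct^2$. Thus $f^*\notin\mathcal M$ for every $\sigma>0$. The first claim follows from Theorem 3.3 and the compactness of $\mathcal M$.

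For $\sigma\le1$, take $t$ to be a small multiple of $\sigma^2$. Then $\min\mathcal L\le\sigma^2\mathcal N(f^*)-c\sigma^4$. The functional $\mathcal N$ is Lipschitz in $H^1$, so every $f\in\mathcal M$ satisfies

$$c\sigma^4+c\|\mathcal Af-u^*\|_2^2\le\sigma^2\big(\mathcal N(f^*)-\mathcal N(f)\big)\le C\sigma^2\|f-f^*\|_{H^1}.\tag{7}$$

This gives $\|f-f^*\|_{H^1}\ge c\sigma^2$.

In case 3, the map $p\mapsto p/\sqrt{1+|p|^2}$ is strongly monotone on $\{|p|\le\Lambda\}$. Testing $\mathcal Af-\mathcal Af^*$ against $f-f^*$ gives $\|f-f^*\|_{H^1}\le C\|\mathcal Af-u^*\|_2$. With (7), this yields $\|f-f^*\|_{H^1}\le C\sigma^2$. Theorem 3.3 transfers both bounds to $\hat f_n$. ∎

### F.3 Unknown Coefficients

**Proof of Theorem 4.4.** Theorem 3.3 extends to the joint problem, with limit $\mathcal L(\theta,f)$ on $[\theta_0,\theta_1]\times\{\int f\varphi=\gamma\}$. The proof changes in three places.

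- In Appendix E, also extract a subsequence with $\theta_n\to\theta$. The a priori estimate is uniform in $\theta$. The coefficients in Step 2(iv) converge, and the measurement constraint passes to the limit.
- In Theorem D.2, fix $\theta$. After mollifying $f$, add a vanishing multiple of $\varphi$ to restore the measurement.
- In Lemma D.1, replace $f_n$ by $f_n-\big(\int(f_n+v_\tau-f)\varphi\big)\varphi$. The added term is continuous in $\tau$ and is $o_P(1)$ in $C^k$, uniformly on the box. The bounds on $T_i$ and on the norm are unchanged, and the fixed point satisfies the measurement.

For fixed $\theta$, we can choose $f$ so that every component of the residual orthogonal to $\varphi$ vanishes. For $-\Delta+\theta$, the remaining loss is

$$\alpha(I)\sigma^2+\beta(I)\gamma^2(\theta-\theta^*)^2.$$

For $-\theta\Delta+1$, it is

$$\alpha(I)\sigma^2\theta^{-2}+\beta(I)\mu^2\gamma^2(1-\theta^*/\theta)^2 .$$

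The first is minimized only at $\theta^*$. The second is a strictly convex quadratic in $1/\theta$, and its minimizer on $[\theta_0,\theta_1]$ is the stated value. ∎

### F.4 Verification of Example 2.3

Condition (a) is immediate in each case; the Cordes condition forces $a$ to be definite. For (b) and (c), we use standard elliptic theory on $\mathbb T$. For smooth elliptic $a_0$,

$$\|f\|_{W^{m,q}}\le C(\|a_0\cdot D^mf\|_q+\|f\|_q),$$

and $a_0\cdot D^mf\in L^2$ implies $f\in H^m$.

*Case 1.* Both $Jf$ and $b$ are bounded. Divide by $\kappa$ and apply these facts.

*Case 2.* We use the classical Cordes argument [18]. Put $\tilde a=(\operatorname{tr}a/|a|^2)\,a$. By compactness, $|I-\tilde a|^2=d-(\operatorname{tr}a)^2/|a|^2\le1-c$.

The operator $D^2\Delta^{-1}$, taken to be zero on constants, has norm $1$ on $L^2$. By the Calderón–Zygmund and Riesz–Thorin theorems, its $L^q$ norm tends to $1$ as $q\to2$. For $q$ near $2$, the operator $(I-\tilde a)\cdot D^2\Delta^{-1}$ is therefore a contraction on both $L^q$ and $L^2$, for every measurable $z$. Solving

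$$\Delta f-(I-\tilde a)\cdot D^2\Delta^{-1}(\Delta f)=\tilde a\cdot D^2f$$

by a Neumann series gives (b) and (c).

For capillarity, the eigenvalues of $a$ are proportional to $(1,\dots,1,\upsilon)$, with $\upsilon=(1+|\nabla f|^2)^{-1}$. The Cordes condition reads $2(d-1)\upsilon-(d-2)\upsilon^2>0$, which holds for $0<\upsilon\le1$.

*Case 3.* Write $G(f)-G(0)=Vf$, where $V$ lies between positive constants. Let $H=-\kappa(x,z)\Delta f+G(z_0)$. Then

$$|-\Delta f+(V/\kappa)f|\le C(1+|H|+|z-Jf|).$$

Since $\int(-\Delta f)|f|^{q-2}f\ge0$, testing with $|f|^{q-2}f$ bounds $\|f\|_q$ by the $L^q$ norm of the right side, up to a constant. The elliptic estimate gives (b), and regularity for $\Delta$ gives (c).

*Case 4.* Freezing the lower-order terms at $z$ changes $\mathcal Af$ by $O(|z-Jf|)$. Invertibility gives (b), and elliptic regularity gives (c). ∎
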